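# How Close Does Inductive Inference Come to Equilibrium? The El Farol Problem with Random Single-Crossing Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zambrano (2004) asserts that the empirical distribution of attendance in Arthur's El Farol model converges to the Nash equilibria of an underlying game. I show that this is false without further assumptions, and I prove a sharp replacement for the same deterministic learning rule. Suppose that each of $N$ agents is dealt a fixed number of random look-up tables over the last $d$ weeks, with $\log N\ll d\ll N/\log N$. Suppose also that the forecasts are dispersed, that their laws satisfy a single-crossing condition, and that each agent has one predictor that detects cycles. Let $\lambda\ge 2/3$ be the weight on past accuracy. Then, with probability tending to one and from every initial condition, attendance is within $O\big(N\sqrt{(1-\lambda)\log(1/(1-\lambda))}\big)$ of its equilibrium level in all but a vanishing fraction of weeks. An example shows that this order cannot be improved, even for mean attendance.

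## 1. Introduction

This paper concerns the long-run behavior of the El Farol model of Arthur (1994). Each agent owns a few rules for forecasting attendance at a bar, trusts the rule with the best recent record, and goes out if that rule forecasts an uncrowded evening. In Arthur's simulations attendance hovers near the crowding threshold, and Casti (1996) asked for a mathematical explanation.

Zambrano (2004) observed that Arthur's agents follow a form of exponentially weighted fictitious play. His Theorems 2 and 3 state that the empirical distribution of attendance converges to the equilibria of a prediction game. Section 2 gives a counterexample to that statement. Two questions therefore remain: when does Arthur's rule lead toward equilibrium, and how close does it get?

I answer them for a large population whose predictors are random look-up tables with long memory and dispersed forecasts. The randomness lies only in the initial deal, and the learning rule is unchanged. The main result, Theorem 2, also requires a single-crossing condition and, for long-run averages, a cycle detector for each agent. Under these assumptions it goes beyond Zambrano's statement in three ways.

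First, it controls attendance in individual weeks, and not only its empirical distribution. Second, it gives finite-time bounds that hold simultaneously for all initial conditions and tie-breaking rules. Third, it identifies the cost of forgetting. If $\theta=1-\lambda$ is the weight on the latest error, the distance from equilibrium is at most of order $N\sqrt{\theta\log(1/\theta)}$ in a large population. Theorem 3 shows that this order is attained.

The predictors may be biased, and the biases may differ across agents. The result thus depends on learning, unlike the law of large numbers that Challet, Marsili, and Ottino (2004) noted for uniformly drawn tables.

Section 2 sets out the model, the counterexample and the assumptions. Section 3 studies the underlying game and bounds the agents' regret. Section 4 contains the main results, Section 5 compares them with earlier work, and Section 6 concludes.

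## 2. The El Farol Problem

### 2.1. The Model

There are $N\ge2$ agents and a threshold $L\in\{1,\dots,N-1\}$. Attendance in week $t$ is $y_t$, and $x_t=y_t/N$ is the attendance share. The *history* in week $t\geq1$ is $\delta_t=(y_{t-d},\dots,y_{t-1})$.

Agent $i$ owns $K$ predictors $s_{ik}:\{0,\dots,N\}^d\to\{0,\dots,N\}$. Fix $\lambda\in(0,1)$ and put $\theta=1-\lambda$. The errors and scores of the predictors are
$$e_{ik}(t)=\frac{|s_{ik}(\delta_t)-y_t|}{N},\qquad U_{ik}(t)=\lambda U_{ik}(t-1)+\theta e_{ik}(t),$$
with $U_{ik}(0)\in[0,1]$. In week $t$ agent $i$ selects an *active* predictor $k_i(t)$ that minimizes $U_{ik}(t-1)$. She attends if and only if it forecasts less than $L$.

This is the model in Zambrano (2004, Section 2.1), with scores divided by $N$. A *run* is a path generated by any initial history, any initial scores and any resolution of ties.

### 2.2. The Puzzle Reopened

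Zambrano requires only that each agent always have a forecast on each side of the threshold. In his prediction game each agent names a number and loses its distance from attendance.

**PROPOSITION 1:** *Suppose all predictors are constants, and each agent has one below $L$ and one at least $L$. For every $\lambda$ there is a nonempty open set of initial scores from which attendance is $N,0,N,0,\dots$. The limiting distribution of attendance is not that of any correlated equilibrium of the prediction game.*

*Proof:* Identify a predictor with its forecast share $a$, and give it the initial score $\lambda/2+\theta a$. Its error is $a$ in an empty week and $1-a$ in a full week. As long as only such weeks occur, all scores have the form $\beta_t+\gamma_ta$, with $\beta_t$ and $\gamma_t$ common to all agents.

If $\gamma_t\in[\theta^2,\theta]$, everyone uses her lowest forecast. The bar is then full, and $\gamma_{t+1}=\lambda\gamma_t-\theta\in[-\theta,-\theta^2]$. Everyone next uses her highest forecast, the bar is empty, and $\gamma_{t+2}=\lambda\gamma_{t+1}+\theta\in[\theta^2,\theta]$. Since $\gamma_0=\theta$, attendance alternates forever. Changing each initial score by less than $\theta^2/(2N)$ alters no decision.

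Finally, suppose that a distribution of play makes the bar full or empty, each with probability one half. An agent told to forecast below $L$ knows that all the others attend. She gains by forecasting $N-1$ instead. ∎

The gap in the original proof is that it measures regret against the agents' beliefs. The proposition it invokes, from Hart and Mas-Colell (2000), concerns regret against realized play. In the example every agent responds optimally to her beliefs and is wrong every week.

### 2.3. The Predictors

From now on assume
$$\theta\le \tfrac13,\qquad M=\lceil\theta^{-1}\log(1/\theta)\rceil,\qquad d\ge4M.$$
Then $M\geq4$ and $\lambda^M\le\theta$. A string has *period* $p$ if its entries $p$ places apart agree. A history is *cyclic* if it has a period $p\le M$. Fix a constant $c\in(0,1/4]$.

**A1 (Dispersion).** The entries $s_{ik}(\delta)$, over all $i$, $k$ and non-cyclic $\delta$, are independent random variables. For each of them and every $x\in[0,1]$, the variance of $|s_{ik}(\delta)/N-x|$ is at least $c$.

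**A2 (Cycle detection).** Each agent has a predictor which, at every history with a period $p\le M$, forecasts the attendance of $p$ weeks ago.

**A3 (Single crossing).** The law $\mu_{ik}$ of $s_{ik}(\delta)/N$ is the same at all non-cyclic histories. For $X\sim\mu_{ik}$, write
$$\ell_{ik}(x)=E|X-x|,\qquad q_{ik}=P(X<L/N).$$
Whenever $q_{ij}>q_{ik}$, there is an $m\in(0,1)$ such that
$$\frac{\ell_{ij}(x)-\ell_{ik}(x)}{x-m}\ge c\qquad\text{for all }x\in[0,1],\ x\ne m. \tag{1}$$

Assumption A1 allows any of Arthur's rules, such as averages, trends or mirror images, once independent noise with spread proportional to $N$ is added to its table. Assumption A2 concerns only the entries that A1 and A3 leave free. It is unambiguous, since two periods $p,p'\leq M$ of $\delta_t$ give $y_{t-p}=y_{t-p-p'}=y_{t-p'}$.

Assumption A3 says that the predictor which sends its owner out more often is the better one when attendance is low, and the worse one when it is high. Since each $\ell_{ik}$ is 1-Lipschitz, the ratio in (1) is also at most 2.

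For an example, fix a finite grid of forecast shares. Let each $\mu_{ik}$ be uniform on a translate, of any size, of one block of at least three consecutive grid points. The derivative of $\ell_{ij}-\ell_{ik}$ is twice the difference of the two distribution functions, so A1 and A3 hold with $c$ independent of $N$. If the laws are themselves dealt at random, the results apply conditionally on that deal.

The bounds use three quantities:
$$\rho=\sqrt{\theta\log(1/\theta)},\qquad \zeta=\sqrt{\frac{d\log(N+1)}{N}},\qquad \omega=\frac{\log(N+1)}{\theta^2d}.$$
For fixed $\theta$, both $\zeta$ and $\omega$ vanish as $N\to\infty$ if $\log N\ll d\ll N/\log N$. The letter $C$ denotes constants that depend only on $c$ and $K$.

## 3. Game Theory

### 3.1. The Predictor Game

Assume A3. In the *predictor game* each agent picks one of her predictors, forecasts are drawn independently from the chosen laws, and those who forecast below the threshold attend. Each agent loses the distance between her forecast share and the attendance share. If the laws are the point masses at $0,1/N,\dots,1$, this is Zambrano's prediction game. Nothing below depends on whether an agent counts her own attendance.

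Call $k$ a *best reply* of agent $i$ at $x$ if it minimizes $\ell_{ik}(x)$. Call $x^*$ an *equilibrium share* if $x^*=\frac1N\sum_iq_i^*$, where each $q_i^*$ is a convex combination of the numbers $q_{ik}$ over $i$'s best replies at $x^*$.

**LEMMA 1:** *Assume A3.*

*(a) There is exactly one equilibrium share $x^*$.*

*(b) Suppose $\ell_{ij}(x)-\min_k\ell_{ik}(x)<c|x-x^*|$. Then $q_{ij}\le q_i^*$ if $x>x^*$, and $q_{ij}\ge q_i^*$ if $x<x^*$.*

*(c) In every Nash equilibrium of the predictor game, the attendance share $x$ satisfies $E|x-x^*|\le C/\sqrt N$.*

*(d) Suppose at least $N-L$ agents have a law supported in $[L/N,(L+w)/N]$, and at least $L$ agents have one supported in $[(L-w)/N,L/N)$. Then $|Nx^*-L|\le w$.*

*Proof:* See the Appendix.

### 3.2. Repeated Play

Call week $t$ *$R$-clear* if $t>R$ and none of $\delta_{t-R},\dots,\delta_t$ is cyclic. The next lemma makes precise Arthur's (1994) remark that cycle detectors eliminate cycles.

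**LEMMA 2:** *Assume A2. In every run, for all $R\ge1$ and $T\ge d$, the fraction of the weeks $1,\dots,T$ that are not $R$-clear is at most $C(R/d+\omega)$.*

*Proof:* See the Appendix.

In clear weeks the population behaves much as if its scores were Gaussian. To state this, put $x_s=0$ for $s\le-d$. Let $f_t$ be the distribution that puts weight $\theta\lambda^n$ on $x_{t-1-n}$ for each $n\ge0$. This is the exponentially weighted belief about attendance.

Under A1 and A3, let $v_{ik}(x)\in[c,1/4]$ be the variance of $|X-x|$ for $X\sim\mu_{ik}$. Define
$$A_{ik}(t)=\int\ell_{ik}\,df_t,\qquad B_{ik}(t)^2=(1-\lambda^2)\sum_{n\ge0}\lambda^{2n}v_{ik}(x_{t-1-n}),$$
$$G_{ik}(t)=A_{ik}(t)+\sigma B_{ik}(t)Z_k,\qquad \sigma^2=\frac{\theta}{1+\lambda}.$$
Here $Z_1,\dots,Z_K$ are auxiliary independent standard normal variables, the same for every $t$. Let $\kappa_i(t)$ minimize $G_{ik}(t)$ over $k$, and put
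$$\Gamma(t)=\frac1N\sum_iE_Z\,q_{i,\kappa_i(t)},$$
where the expectation holds the run fixed.

**LEMMA 3:** *Assume A1. There is an event $\mathcal E$ of probability at least $1-(N+1)^{-d/2}$ on which the following hold in every $M$-clear week $t$ of every run.*

*(a) The share of agents with two scores $U_{ij}(t-1)$ and $U_{ik}(t-1)$, $j\neq k$, within $2\theta$ of each other is at most $C\sqrt\theta+\zeta$.*

*(b) Under A3, $|x_t-\Gamma(t)|\le C\sqrt\theta+\zeta$ and $|\Gamma(t+1)-\Gamma(t)|\le C\sqrt\theta$.*

*(c) Under A3, the share of agents with $|U_{ik}(t-1)-A_{ik}(t)|>\rho+2\theta$ for some $k$ is at most $C\sqrt\theta+\zeta$.*

*Proof:* See the Appendix.

Part (a) rules out the mass switching seen in Proposition 1. It yields a bound on realized regret that does not need single crossing.

**THEOREM 1:** *Assume A1 and A2. On $\mathcal E$, in every run and for every $T\ge d$,*
$$\frac1N\sum_i\max_k\left[\frac1T\sum_{t=1}^T\big(e_{i,k_i(t)}(t)-e_{ik}(t)\big)\right]^+\le C(\sqrt\theta+\zeta+\omega).$$

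*Proof:* Fix $i$ and let $V_t=\min_kU_{ik}(t)$. Let $I_t$ indicate that two of her scores at the end of week $t-1$ are within $2\theta$. If $I_t=0$, her active predictor still has the lowest score after week $t$, because $2\lambda\theta\ge\theta$. In all cases $V_t\ge\lambda V_{t-1}$. Hence
$$\theta e_{i,k_i(t)}(t)\le V_t-\lambda V_{t-1}+\theta I_t.$$
Sum over $t$, subtract the sum of the identities $\theta e_{ik}(t)=U_{ik}(t)-\lambda U_{ik}(t-1)$, and use $V_t\le U_{ik}(t)$. This gives
$$\sum_{t=1}^T\big(e_{i,k_i(t)}(t)-e_{ik}(t)\big)\le\frac1\theta+\sum_{t=1}^TI_t.$$
Now divide by $T$, average over $i$, and apply Lemma 3(a) and Lemma 2 with $R=M$. ∎

## 4. When Learning Leads Close to Equilibrium

The main step is to show that attendance cannot return to a recent maximum that lies well above equilibrium.

**LEMMA 4:** *Assume A1 and A3. There is a constant $C_0\geq1$, depending only on $c$ and $K$, such that the following holds on $\mathcal E$ with $\eta=C_0(\rho+\zeta)$. Let week $t$ be $2M$-clear, and let $x^*+21\eta/c^2\le b\le1$. If $x_s\le b$ for $t-2M\le s<t$, then $x_t\le b-\eta$. The mirror-image statement holds for lower bounds.*

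*Proof:* See the Appendix.

The idea is as follows. For attendance to climb the last stretch toward $b$, some agents must switch to predictors that send them out more often while attendance is already near $b$. Single crossing permits such a switch only if beliefs are concentrated near $b$. But with those beliefs, hardly more than the equilibrium share would attend.

**THEOREM 2:** *Let $\theta\le1/3$ and $d\ge4M$, and assume A1 and A3. On the event $\mathcal E$, whose probability is at least $1-(N+1)^{-d/2}$, every run has the following properties.*

*(a) In every $\lceil12\theta^{-2}\rceil$-clear week $t$,*
$$|x_t-x^*|\le C(\rho+\zeta).$$
*In such a week, all but a share $C(\rho+\zeta)$ of the agents use a predictor whose expected loss at $x^*$ is within $C(\rho+\zeta)$ of that of a best reply.*

*(b) Suppose A2 also holds, and let $T\ge d$. Then part (a) applies to all but a fraction $C\omega$ of the weeks $1,\dots,T$, and*
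$$\frac1T\sum_{t=1}^T|x_t-x^*|\le C(\rho+\zeta+\omega). \tag{2}$$
*The empirical distribution of $x_1,\dots,x_T$ is within 1-Wasserstein distance $C(\rho+\zeta+\omega)$ of the distribution of the attendance share in every Nash equilibrium of the predictor game.*

*(c) If, in addition, the hypothesis of Lemma 1(d) holds, then the mean and every median of $y_1,\dots,y_T$ are within $w+CN(\rho+\zeta+\omega)$ of $L$.*

*Proof:* Let $R=\lceil12\theta^{-2}\rceil$ and let $t$ be $R$-clear. Every week from $t-R+2M$ to $t$ is then $2M$-clear. By Lemma 4 and induction on $r\geq0$,
$$x_s\le\max\{1-r\eta,\ x^*+21\eta/c^2\}\qquad\text{for }t-R+2Mr\le s\le t.$$
Take $r=\lceil1/\eta\rceil$. Since $\rho\le\min\{\eta,1\}$ and $M\le2\theta^{-1}\log(1/\theta)$, we have $2M(r+1)\le6M/\rho\le R$. Together with the mirror-image argument, this gives
$$|x_s-x^*|\le21\eta/c^2\qquad\text{for }t-2M\le s\le t.$$
This proves the first claim of (a).

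It also gives $|A_{ik}(t)-\ell_{ik}(x^*)|\le21\eta/c^2+\theta$. By Lemma 3(c), all but a share $C\eta$ of the agents have every score within $C\eta$ of $\ell_{ik}(x^*)$. The second claim of (a) follows, because active predictors minimize scores.

Lemma 2 now gives the first claim of (b), and hence (2). The left side of (2) is the Wasserstein distance from the empirical distribution to the point mass at $x^*$. Lemma 1(c) and the triangle inequality complete (b), since $1/\sqrt N\le\zeta$.

The mean and every median of $x_1,\dots,x_T$ differ from $x^*$ by at most twice the left side of (2). Lemma 1(d) then gives (c). ∎

The term $\rho$ does not vanish as the population grows. The next result shows that it cannot be reduced, and that even its logarithmic factor is needed.

**THEOREM 3:** *Let $N$ be a multiple of 20, $L=3N/5$ and $K=2$. At non-cyclic histories, let each agent's forecast shares be independent and uniform on*
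$$\tfrac1{20}\{7,9,11,13,15\}\quad\text{for }k=1,\qquad \tfrac1{20}\{9,11,13,15,17\}\quad\text{for }k=2.$$
*Assume A2. Then A1 and A3 hold with an absolute constant $c$, and $Nx^*=L$. There are absolute constants $\theta_0,c_0>0$ such that, if $\theta\le\theta_0$ and $\zeta+\omega\le\sqrt\theta$, then on $\mathcal E$ every run satisfies*
$$c_0N\rho\ \le\ L-\frac1T\sum_{t=1}^Ty_t\ \le\ CN\rho\qquad\text{for all }T\ge d.$$

*Proof:* See the Appendix.

### 4.1. Remarks

Several limits of these results should be kept in mind.

First, they concern large populations and long histories. They give no useful numerical bound for Arthur's simulation with 100 agents.

Second, Theorem 2 locates attendance on the scale of $N$. It does not say that fluctuations of order $\sqrt N$ match those of a mixed equilibrium. Theorem 3 shows that, for fixed $\lambda$, even the mean can be off by a multiple of $N$. Casti's (1996) conjecture that mean attendance converges to the threshold thus fails in exact form, while Theorem 2(c) gives conditions for an approximate form.

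Third, A3 excludes predictors whose law moves with the history, such as a noisy moving average. For these I prove only Theorem 1, which bounds regret against fixed predictors and does not assert convergence to correlated equilibrium.

Fourth, neither A1 nor A2 can simply be deleted. Without the variance bound, all agents could have the same tables and scores, and attendance could always be $0$ or $N$. Without A2, the entries at a constant history $(z,\dots,z)$ could send exactly $z$ agents to the bar, for any $z$.

## 5. Related Literature

The starting point of this paper is Zambrano (2004). The game of forecasts and the reading of scores as expected losses under exponentially weighted beliefs are his. None of my proofs relies on his theorems. I know of no earlier proof that Arthur's rule brings a population with biased predictors near equilibrium from every initial condition.

Challet, Marsili, and Ottino (2004) formalize predictors as random tables. They observe that uniform tables send each agent out with probability $L/(N+1)$, so that mean attendance is near $L$ without any learning. They study biased strategies by the replica method, in a variant with binary histories and linear, undiscounted scores. Assumptions A1 and A3 extend their uniform ensemble, and Theorem 2 keeps the discounted absolute-error scores.

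Cohen and Restrepo (2023) compute fixed points for an infinite population with random linear predictors. They find attendance levels away from the threshold, as well as oscillations between an empty and a full bar like those of Proposition 1. They note that their analysis does not determine the stability of the fixed points. Whitehead (2008) obtains convergence results for the El Farol game under reinforcement learning, which is a different rule.

### 5.1. The Minority Game

Challet, De Martino, Marsili, and Pérez Castillo (2004) introduce exponentially damped scores into minority games, and report that the usual analytical methods do not explain the resulting behavior. Shalizi and Albers (2002) point out that adaptive games with finitely many states are eventually periodic. That argument does not locate the long-run attendance.

### 5.2. Learning and Congestion

The proof of Theorem 1 adapts a known argument from the theory of perturbed leaders, which begins with Hannan (1957). Devroye, Lugosi, and Neu (2013) and Li and Tewari (2016) bound regret by the frequency of changes of leader, and bound that frequency by anti-concentration. Here the perturbation is fixed in the tables and is reused whenever a history recurs. This is why Lemma 3 must hold for all attendance records at once.

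The process $\Gamma$ resembles stochastic fictitious play, as studied by Hofbauer and Sandholm (2002). It differs in that the step size is constant and the same parameter sets the size of the noise. The idea in Lemma 4 of examining the moment of greatest congestion comes from Milchtaich's (1996) treatment of two-strategy congestion games, where players move one at a time and have no memory.

## 6. Conclusions

Arthur's rule does not by itself lead to equilibrium, since agents with different predictors can still change their minds together. It does lead close to equilibrium in a large population with dispersed long-memory predictors, single crossing and cycle detection. In that setting the worst-case error in the attendance share has exact order $\sqrt{\theta\log(1/\theta)}$. It remains open whether a similar result holds for short histories, or for predictors whose laws respond to recent attendance.

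## Appendix

I use two standard inequalities for a sum $S$ of independent variables $\xi_n$.

- If $\xi_n$ lies in an interval of length $r_n$, then $P(S-ES>u)\le\exp(-2u^2/\sum r_n^2)$ for $u>0$ (Hoeffding 1963).
- If $S$ has variance $s^2>0$, its distribution function is within $6s^{-3}\sum E|\xi_n-E\xi_n|^3$ of the normal one with the same mean and variance. This is the Berry–Esseen inequality (Feller 1971, XVI.5).

*Proof of Lemma 1:* Assign to each $x$ the set of expected attendance shares generated by mixtures of best replies at $x$. This correspondence has a closed graph, and its values are nonempty intervals in $[0,1]$. It therefore has a fixed point $x^*$.

For (b), let $x>x^*$ and suppose $q_{ij}>q_i^*$. Then $q_{ij}>q_{ik}$ for some best reply $k$ at $x^*$. Put $g=\ell_{ij}-\ell_{ik}$. Since $g(x^*)\ge0$, inequality (1) gives $m\le x^*$. Hence $g(x)\ge c(x-x^*)$, contrary to the hypothesis. The case $x<x^*$ is symmetric.

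By (b), best replies at any $x>x^*$ generate a share of at most $x^*$, and best replies at any $x<x^*$ generate at least $x^*$. This proves (a).

For (c), let $\bar x=Ex$ in a Nash equilibrium. Independence gives $E|x-\bar x|\le1/(2\sqrt N)$, and one agent changes the share by at most $1/N$. Her expected loss from any predictor $k$ is therefore within $3/(2\sqrt N)$ of $\ell_{ik}(\bar x)$. So every predictor she uses is within $3/\sqrt N$ of optimal at $\bar x$. If $\bar x-x^*>3/(c\sqrt N)$, part (b) gives $\bar x\le x^*$, which is absurd. The other side is symmetric, and (c) follows.

For (d), suppose $Nx^*>L+w$. Let agent $i$ have a law $\mu_{ik}$ supported in $[L/N,(L+w)/N]$, so that $q_{ik}=0$. Let $q_{ij}>0$, and write $a_j,a_k$ for the means of the two laws. Inequality (1) at $x=1$ gives $a_j<a_k$. Hence
$$\ell_{ij}(x^*)\ge x^*-a_j>x^*-a_k=\ell_{ik}(x^*).$$
Thus $q_i^*=0$ for at least $N-L$ agents, and $Nx^*\le L$, a contradiction. The case $Nx^*<L-w$ is symmetric. ∎

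*Proof of Lemma 2:* The first step is a simple case of the periodicity argument of Fine and Wilf (1965). Suppose $\delta_t$ and $\delta_{t'}$ have periods $p,p'\le M$, where $t<t'\le t+d/2$. For $u=t,\dots,t'-1$ in turn,
$$y_u=y_{u-p'}=y_{u-p'-p}=y_{u-p}.$$
The outer equalities hold inside $\delta_{t'}$, because $u-p-p'\ge t-2M\ge t'-d$. The middle one holds by induction. So the whole record $y_{t-d},\dots,y_{t'-1}$ has period $p$.

It follows that the weeks with cyclic histories form blocks of consecutive weeks. Distinct blocks are more than $d/2$ apart, and one period $p$ serves for a whole block.

Put $n=M+\lceil\theta^{-1}\log(2N/\theta)\rceil$, and suppose a block contains the weeks $t,\dots,t+n+1$. The cycle detectors make no error in weeks $t,\dots,t+n-1$. Every predictor active in week $t+n$ therefore has a score of at most $\lambda^n$.

Week $t+n-p$ has weight at least $\theta\lambda^M$ in that score. The predictor's error in that week was thus at most $\lambda^{n-M}/\theta\le1/(2N)$, and so it was zero. Since $\delta_{t+n}=\delta_{t+n-p}$, every active predictor in week $t+n$ forecasts $z=y_{t+n-p}$. Attendance is then $N$ if $z<L$ and $0$ if $z\ge L$. In both cases $y_{t+n}\ne z$, which contradicts periodicity.

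Each block thus has at most $n+1$ weeks, and at most $3T/d$ blocks meet $\{1,\dots,T\}$. So at most $R+3(n+1+R)T/d$ of these weeks fail to be $R$-clear. Finally, $n\le C\theta^{-2}\log(N+1)$. ∎

*Proof of Lemma 3:* Fix a non-random string of $d+M$ attendance figures, and label it $y_{t-M-d},\dots,y_{t-1}$. It determines histories $\delta_{t-M},\dots,\delta_t$. Call the string *admissible* if none of them is cyclic. They are then distinct, since a history that recurs after $p\le M$ weeks has period $p$.

For an admissible string define
$$S_{ik}=\theta\sum_{n=0}^{M-1}\lambda^n\left|\frac{s_{ik}(\delta_{t-1-n})}{N}-x_{t-1-n}\right|.$$
By A1 all the summands, over all $i$ and $k$, are independent of each other and of the entries at $\delta_t$. Let $F_{ik}$ be the event that $S_{ik}\le S_{ij}+\theta$ for all $j\neq k$. Consider four events for agent $i$:

1. $|S_{ij}-S_{ik}|\le3\theta$ for some $j\ne k$.
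2. For some $k$, $F_{ik}$ holds and $s_{ik}(\delta_t)<L$.
3. For some $k$, $F_{ik}$ holds and $s_{ik}(\delta_t)\ge L$.
4. $|S_{ik}-ES_{ik}|>\rho$ for some $k$.

Let $\mathcal E$ be the event that, for every admissible string and each of the four types, the share of agents for whom the event occurs exceeds its expectation by at most $\zeta$. Agents are independent, so Hoeffding's inequality gives
$$P(\mathcal E^c)\le4(N+1)^{d+M}e^{-2N\zeta^2}\le4(N+1)^{-3d/4}\le(N+1)^{-d/2}.$$

Now take an $M$-clear week of any run. The preceding string is admissible, and
$$S_{ik}\le U_{ik}(t-1)\le S_{ik}+\theta. \tag{3}$$
It remains to bound the four expectations. These are computed with the string held fixed.

The variance of $S_{ik}$ is at least $c\theta^2(1-\lambda^{2M})/(1-\lambda^2)\ge c\theta/3$, and each centered summand is at most $\theta$ in absolute value. By the Berry–Esseen inequality, the distribution function of $S_{ik}$ is within $C\sqrt\theta$ of the matching normal one. An interval of length $6\theta$ therefore has probability at most $C\sqrt\theta$. So event 1 has probability at most $C\sqrt\theta$, and (3) gives (a).

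Now assume A3. I use two elementary facts.

(i) Take two normal laws with variances at least $c\theta/3$. If their means differ by at most $\theta$ and their variances by at most $\theta^2$, their distribution functions differ by at most $C\sqrt\theta$.

(ii) Take two random vectors in $\mathbb R^K$, each with independent coordinates, whose marginal distribution functions differ by at most $a$. Their probabilities of a set $\{z:z_k\le z_j+u\text{ for all }j\ne k\}$ differ by at most $Ka$. To see this, replace one coordinate at a time and note that each section of the set is a half-line.

The means of $S_{ik}$ and $G_{ik}(t)$ differ by at most $\lambda^M\le\theta$, and their variances by at most $\theta^3$. Facts (i) and (ii) give
$$P(F_{ik})\le P_Z\big(G_{ik}(t)\le G_{ij}(t)+\theta\text{ for all }j\neq k\big)+C\sqrt\theta\le P_Z(\kappa_i(t)=k)+C\sqrt\theta.$$
The last step holds because $G_{ik}(t)-G_{ij}(t)$ has density at most $C/\sqrt\theta$.

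By independence, event 2 has probability at most
$$\sum_kP(F_{ik})q_{ik}\le E_Z\,q_{i,\kappa_i(t)}+C\sqrt\theta.$$
By (3), event 2 occurs for every agent who attends. So $x_t\le\Gamma(t)+C\sqrt\theta+\zeta$ on $\mathcal E$. The same argument with event 3 gives $1-x_t\le1-\Gamma(t)+C\sqrt\theta+\zeta$.

From $t$ to $t+1$, the mean of $G_{ik}$ changes by at most $\theta$ and its variance by at most $\theta^2$. Facts (i) and (ii) then give $|\Gamma(t+1)-\Gamma(t)|\le C\sqrt\theta$. This proves (b).

Finally, $\sum_n\theta^2\lambda^{2n}\le\theta$. By Hoeffding's inequality, event 4 has probability at most $2Ke^{-2\rho^2/\theta}=2K\theta^2$. Together with (3) and $|ES_{ik}-A_{ik}(t)|\le\theta$, this proves (c). ∎

*Proof of Lemma 4:* Let $C_1\ge2K$ be a constant that works in Lemma 3(b). Since $\sqrt\theta\le\rho$, we can choose $C_0$ so that
$$3C_1\sqrt\theta+2\zeta\le\eta,\qquad \rho/\sqrt c<c\eta. \tag{4}$$
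In particular $\theta\le\rho\le\eta/8$. The weeks $t-M,\dots,t$ are $M$-clear. By Lemma 3(b) and (4), the attendance share moves by at most $\eta$ between consecutive weeks in this range.

Put $h=\sqrt{\log(1/\theta)}$, and call $Z$ *moderate* if $\max_k|Z_k|\le h$. This fails with probability at most $2K\sqrt\theta$. For moderate $Z$ we have $|G_{ik}(s)-A_{ik}(s)|\le\rho/2$.

Define $\Delta(s)=\int(b-x)^+df_s(x)$. For $t-M\le s\le t$, the belief $f_s$ puts mass at most $\lambda^M\le\theta$ above $b$.

*Step 1: if $t-M\le s\le t$ and $\Delta(s)\le9\eta/c$, then $x_s\le b-3\eta$.*

We have $\int|x-b|\,df_s\le9\eta/c+\theta$, and the same bound holds for $|A_{ik}(s)-\ell_{ik}(b)|$. For moderate $Z$ and $j=\kappa_i(s)$, it follows that
$$\ell_{ij}(b)-\min_k\ell_{ik}(b)\le18\eta/c+2\theta+\rho<21\eta/c\le c(b-x^*).$$
Lemma 1(b) gives $q_{ij}\le q_i^*$. Hence $\Gamma(s)\le x^*+2K\sqrt\theta$. By Lemma 3(b) and (4), $x_s\le x^*+\eta\le b-3\eta$.

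*Step 2: the last crossing.*

Suppose, contrary to the lemma, that $x_t>b-\eta$. If $x_s>b-2\eta$ for all $t-M\le s<t$, then $\Delta(t)\le2\eta+\theta$, and Step 1 gives a contradiction.

So let $\tau$ be the last week in that range with $x_\tau\le b-2\eta$. Since the share moves by at most $\eta$ in a week,
$$x_s>b-3\eta\qquad\text{for }\tau\le s\le t. \tag{5}$$
Step 1 then implies
$$\Delta(\tau)>9\eta/c. \tag{6}$$

*Step 3: for moderate $Z$ and every $i$, $q_{i,\kappa_i(t)}\le q_{i,\kappa_i(\tau)}$.*

Suppose not. Write $j=\kappa_i(t)$ and $k=\kappa_i(\tau)$, and drop the index $i$. Let $g=\ell_j-\ell_k$, let $m$ be its crossing point in (1), and let $H(s)=G_j(s)-G_k(s)$. By the choice of $j$ and $k$,
$$H(t)\le0\le H(\tau).$$

Put $\alpha=1-\lambda^{t-\tau}>0$. Then
$$\int g\,df_t=(1-\alpha)\int g\,df_\tau+\alpha\bar g,$$
where $\bar g$ is a weighted average of $g(x_\tau),\dots,g(x_{t-1})$.

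For either predictor, $|B(t)^2-B(\tau)^2|\le(1-\lambda^{2(t-\tau)})/4\le\alpha/2$. Since $\sqrt c\le B\le1/2$,
$$|B(t)-(1-\alpha)B(\tau)|\le\frac{\alpha}{4\sqrt c}+\frac\alpha2\le\frac{\alpha}{2\sqrt c}.$$
Using $\sigma h\le\rho$, we obtain
$$0\ge H(t)-(1-\alpha)H(\tau)\ge\alpha\big(\bar g-\rho/\sqrt c\big).$$
Thus $\bar g<c\eta$, by (4). If $m<b-4\eta$, then (1) and (5) would give $\bar g>c\eta$. Hence $m\ge b-4\eta$.

Now $g(x)\le c(x-m)$ for $x\le m$, and $g(x)\le2(x-m)$ for $x\ge m$. In both cases
$$g(x)\le8\eta-c(b-x)\qquad\text{for }x\le b.$$
Also $g\le1$ everywhere. By (6),
$$H(\tau)\le\int g\,df_\tau+\rho\le8\eta-c\Delta(\tau)+\theta+\rho<0.$$
This contradiction proves Step 3.

Step 3 gives $\Gamma(t)\le\Gamma(\tau)+2K\sqrt\theta$. By Lemma 3(b) and (4), $x_t\le x_\tau+\eta\le b-\eta$, contrary to the supposition in Step 2.

For lower bounds, replace every share $x$ by $1-x$ and every $q_{ik}$ by $1-q_{ik}$. This preserves (1), Lemma 1(b), Lemma 3(b) and the bounds on $\ell_{ik}$ and $v_{ik}$, which are all that the proof used. ∎

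*Proof of Theorem 3:* Each law has five support points, so $v_{ik}$ is positive and continuous on $[0,1]$. We have $q_{i1}=3/5$, $q_{i2}=2/5$ and
$$g(x)=\ell_{i1}(x)-\ell_{i2}(x)=\tfrac15\big(|x-\tfrac7{20}|-|x-\tfrac{17}{20}|\big).$$
The ratio $g(x)/(x-3/5)$ lies in $[1/6,2/5]$. So A1 and A3 hold with an absolute constant. Predictor 1 is a best reply at $3/5$ and generates that share, so $x^*=3/5$. The upper bound now follows from (2).

For the lower bound, put $u_t=x^*-x_t$ and $a_t=\int|x-x^*|\,df_t$. Let $\Phi$ be the standard normal distribution function. The variable $G_{i1}(t)-G_{i2}(t)$ has mean at least $-a_t$ and variance at least $c\theta$. Hence
$$x^*-\Gamma(t)=\tfrac15P_Z\big(G_{i2}(t)<G_{i1}(t)\big)\ge\tfrac15\Phi\big(-a_t/\sqrt{c\theta}\big).$$
By Lemma 3(b), in every $M$-clear week,
$$u_t\ge\tfrac15\Phi\big(-a_t/\sqrt{c\theta}\big)-C\sqrt\theta. \tag{7}$$
By Lemma 2, the remaining weeks form a fraction at most $C\sqrt\theta$ of $1,\dots,T$.

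Let $\bar u$ and $\bar a$ be the averages of $u_t$ and $a_t$ over all of $1,\dots,T$. Inequality (7) shows that the negative parts of the $u_t$ average at most $C\sqrt\theta$. Therefore
$$\bar a\le\frac1T\sum_{t=1}^T|u_t|+\frac1{\theta T}\le\bar u+C\sqrt\theta.$$
The function $a\mapsto\Phi(-a)$ is convex and decreasing on $[0,\infty)$. Averaging (7) and applying Jensen's inequality gives
$$\bar u\ge\tfrac15\Phi\left(-\frac{\bar u+C\sqrt\theta}{\sqrt{c\theta}}\right)-C\sqrt\theta.$$

Take $c_0=\sqrt c/4$ and suppose $\bar u<c_0\rho$. For small $\theta$, the argument of $\Phi$ is then at least $-\frac12\sqrt{\log(1/\theta)}$, where $\Phi$ exceeds $\theta^{1/4}$. We would have $c_0\rho>\theta^{1/4}/5-C\sqrt\theta$, which is false for small $\theta$. ∎
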